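# A CONVERSE TO IOFFE'S CONDITION FOR ERROR BOUNDS IN $R^n$, UP TO AUXILIARY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lipschitz inequality on $R^n$ with solution set $S$, Ioffe's condition asks that the Clarke subgradients at infeasible points stay away from zero. It yields an error bound in which the nearby solution depends continuously on the given point. We prove the converse, up to auxiliary variables: if such a continuous error bound holds, then the residual extends to a Lipschitz function on $R^{2n+3}$ which satisfies Ioffe's condition and vanishes exactly on $S\times\{0\}\times R^2$. We also show that a closed set $S\subseteq R^n$ has a product with a linear subspace which is the set of minimizers of a Polyak–Łojasiewicz function with Lipschitz gradient if and only if $S$ is linearly contractible. If $S$ is compact and the constraint function need only be continuous, and locally Lipschitz outside its solution set, then the sets arising in this way from the global Ioffe condition are exactly the retracts of $R^n$.

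**AMS subject classifications.** 49J52, 90C26, 90C31, 54C15

**Key words.** error bounds, Clarke subdifferential, Polyak–Łojasiewicz inequality, quadratic growth, retracts, linear contractibility

## 1. Introduction.

Let $f:R^n\to R$ be continuous, and suppose that
$$S:=\{x\in R^n: f(x)\le 0\}$$
is nonempty. A finite system of equalities and inequalities takes this form when $f$ is its largest residual. We say that $f$ has an *error bound* if there are $\mu>0$ and $0<\epsilon\le\infty$ such that
$$d_S(x)\le\mu f(x)_+\quad\forall x\text{ with }f(x)<\epsilon .\tag{1.1}$$
We say that $f$ satisfies *Ioffe's condition* if it is locally Lipschitz outside $S$ and there are $\mu>0$ and $0<\epsilon\le\infty$ such that
$$\|\xi\|\ge\mu^{-1}\quad\forall\xi\in\partial f(x),\ \forall x\text{ with }0<f(x)<\epsilon,\tag{1.2}$$
where $\partial$ is the Clarke subdifferential [5]. Either property is called *global* if it holds with $\epsilon=\infty$ and *local* if it holds with some $\epsilon>0$.

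Ioffe [13] showed for Lipschitz systems that (1.2) gives an error bound, and this has become a standard way to carry Hoffman's estimate [12] beyond linear systems. Wu and Ye [20] extended the result to lower semicontinuous functions and abstract subdifferentials. They also observed [20, Example 3.1 and Remark 3.3] that $f(x)=|1-|x||$ passes the global test with the proximal subdifferential but fails it with the Clarke subdifferential. This raises the question studied here. Which error bounds can be obtained from (1.2), if one is free to reformulate the system? In particular, which sets $S$ can occur?

For small subdifferentials the second question has a trivial answer. Every proximal subgradient of $d_S$ outside $S$ has norm one, so every closed set occurs; compare Garrigos [11]. Characterizations of error bounds by slopes and related quantities [1, 9] likewise place no restriction on $S$. For the Clarke subdifferential, and hence for ordinary gradients, there are topological restrictions. Sets satisfying a condition such as (1.2) are $\mathcal L$-retracts [2, 6]. Zero sets of Kurdyka–Łojasiewicz functions have mapping cylinder neighborhoods, by Cibotaru and Galaz-García [4]. A characterization is known under the much stronger requirement that $0\notin\partial f(x)$ on the boundary of $S$, which gives exactly the epi-Lipschitzian sets [7].

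The same question arises in smooth optimization. A smooth function $g$ with minimum value $0$ satisfies the Polyak–Łojasiewicz (PŁ) inequality $\|\nabla g\|^2\ge cg$ exactly when $\sqrt g$ satisfies (1.2) globally. This inequality and Lipschitz continuity of $\nabla g$ are the usual hypotheses for linear convergence of the gradient method [14, 17]. If $g$ is $C^2$, its minimizers form a manifold, by Rebjock and Boumal [19]; see [3] for the global structure in the $C^\infty$ case. To our knowledge, no corresponding description was available under the usual hypotheses alone.

We answer these questions when auxiliary variables are allowed, so that $S$ is replaced by
$$S\times\{0\}\times R^q\subseteq R^n\times R^p\times R^q .$$
Our main result, Theorem 4.2, concerns a Lipschitz $f$. It says that $f_+$ has a Lipschitz extension with such a zero set which satisfies Ioffe's condition if and only if a solution within distance $\mu f(x)_+$ of $x$ can be chosen *continuously* in $x$, for some $\mu$. One can always take $p=n+1$ and $q=2$. In the global case the sets that occur are the linearly contractible ones, in which every ball contracts inside a ball of proportional radius. The same sets occur for PŁ functions with Lipschitz gradient.

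The main step is to remove all critical points of a function, with a uniform lower bound on the gradient, by making it oscillate in two new variables. The idea that a product with a circle removes obstructions comes from topology. Miller [16] used it to construct mapping cylinder neighborhoods, and Quinn [18] later dispensed with the circle in high dimensions. Those results give no gradient estimates, and we do not use them. Our periodic family is analogous to the positive loops of contact topology [8], and the shears in section 4 are a form of Klee's trick [15].

Section 2 introduces continuous error bounds and proves the easy implications. Section 3 contains the construction that removes critical points. Lipschitz systems are treated in section 4, the PŁ inequality in section 5, and continuous systems with compact $S$ in section 6.

All norms are Euclidean, and $B(x,t)$ and $\overline B(x,t)$ are open and closed balls. *Smooth* means $C^\infty$, and $C^{1,1}$ means differentiable with a globally Lipschitz gradient. The letters $c,C$ denote positive constants that may change, and $a\asymp b$ means $ca\le b\le Ca$.

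## 2. Continuous error bounds.

We begin with the property that will turn out to match Ioffe's condition.

**Definition 2.1.** *The function $f$ has a* continuous error bound *if there are $\mu>0$, $0<\epsilon\le\infty$, and a continuous map $r:\{f<\epsilon\}\to S$ such that*
$$\|r(x)-x\|\le\mu f(x)_+\quad\forall x\text{ with }f(x)<\epsilon .$$
*A nonempty closed set $S$ is a* linear retract *if $d_S$ has a continuous error bound. The words global and local are used as before.*

Local linear retracts are essentially the $\mathcal L$-retracts of [2]. The next result is the usual pseudogradient argument; compare [6].

**Proposition 2.2.** *If a continuous function $f$ satisfies the global (local) Ioffe condition, then it has a global (local) continuous error bound.*

*Proof.* Let $O:=\{0<f<\epsilon\}$. For $x\in O$, separation gives a unit vector $e$ with $\langle\xi,e\rangle\le-\mu^{-1}$ for all $\xi\in\partial f(x)$. By upper semicontinuity of $\partial f$ and a partition of unity, there is a smooth vector field $W$ on $O$ such that
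$$\|W\|\le1,\qquad\langle\xi,W(x)\rangle\le-(2\mu)^{-1}\quad\forall\xi\in\partial f(x).$$
Along its flow $\varphi_t$, the function $f$ decreases at rate at least $(2\mu)^{-1}$. So the maximal forward trajectory from $x$ exists for a time at most $2\mu f(x)$. It converges to a point $r(x)\notin O$, which must lie in $S$.

Put $r(x)=x$ on $S$. Then $\|r(x)-x\|\le2\mu f(x)_+$, which gives continuity at points of $S$. For $x_0\in O$, choose $t$ with $f(\varphi_t(x_0))$ as small as desired. For $x$ near $x_0$ we have $\|r(x)-\varphi_t(x)\|\le2\mu f(\varphi_t(x))$, and continuity at $x_0$ follows. $\square$

We next fix some tools. Let $Z\subseteq R^m$ be nonempty and closed. A smooth map $a$ on $R^m\setminus Z$ has *order $k$* (relative to $Z$) if
$$\|D^ja\|\le C_j\,d_Z^{\,k-j}\quad\text{for every }j\ge0 .$$
We use three elementary facts.

**(F1)** There are points $x_i\notin Z$, with $\ell_i:=d_Z(x_i)$, such that the balls $B(x_i,\ell_i/4)$ cover $R^m\setminus Z$, while the balls $B_i:=B(x_i,\ell_i/2)$ form a locally finite family there of multiplicity at most $M=M(m)$. (Take a maximal disjoint family of balls $B(x,d_Z(x)/20)$.) For $x\in B_i$,
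$$\tfrac23 d_Z(x)\le\ell_i\le2d_Z(x).$$
Let $\chi_i$ be rescaled copies of one smooth cutoff function with values in $[0,1]$, supported in $B_i$ and equal to $1$ on $B(x_i,\ell_i/4)$. Then $\rho_Z:=\sum\ell_i\chi_i$ has order $1$ and $\rho_Z\asymp d_Z$.

**(F2)** A vector field of order $1$ has a complete flow $\Phi_t$ on $R^m\setminus Z$. For $|t|\le1$,
$$d_Z\circ\Phi_t\asymp d_Z,\qquad\|\partial_t^iD^j(\Phi_t-\mathrm{id})\|\le C_{ij}\,d_Z^{\,1-j}.$$
This follows from Gronwall's inequality, applied to $d_Z$ along trajectories and to the variational equations.

**(F3)** Suppose that $|g|\le Cd_Z^2$ on $R^m$, and that outside $Z$ the gradient of $g$ is bounded by $Cd_Z$ and is locally Lipschitz with a uniform constant. Then $g$ is $C^{1,1}$. Indeed, the local Lipschitz bound handles segments that miss $Z$, and the size bound handles those that meet it.

Linear retracts have an intrinsic description.

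**Definition 2.3.** *A set $S$ is* linearly contractible *if there are $\lambda\ge1$ and $0<t_0\le\infty$ such that the inclusion*
$$S\cap\overline B(s,t)\hookrightarrow S\cap\overline B(s,\lambda t)$$
*is homotopic to a constant for all $s\in S$ and $0<t<t_0$. The property is global if it holds with $t_0=\infty$ and local if it holds with some $t_0>0$. Without qualification we mean the global property.*

**Proposition 2.4.** *A nonempty closed set $S\subseteq R^n$ is a global (local) linear retract if and only if it is globally (locally) linearly contractible.*

*Proof.* Given $r$, the map $(x,\tau)\mapsto r((1-\tau)x+\tau s)$ is the required homotopy.

The converse is the classical extension over skeleta. Apply (F1) to $S$, and let $s_i\in S$ be a nearest point to $x_i$. The nerve of $\{B_i\}$ has dimension less than $M$. Send its vertex $i$ to $s_i$. For a simplex $\Delta$, let $\ell_\Delta$ be the largest $\ell_i$ among its vertices. The images of these vertices are within $3\ell_\Delta$ of each other.

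Suppose the map has been extended to the $(k-1)$-skeleton, with values in $S$, so that each simplex $\Delta$ there has an image of diameter at most $C_{k-1}\ell_\Delta$. The boundary of a $k$-simplex $\Delta$ then has an image of diameter at most $(2C_{k-1}+3)\ell_\Delta$. So the map extends over $\Delta$ with $C_k=2\lambda(2C_{k-1}+3)$. In the local case, use only the balls with $\ell_i$ sufficiently small.

Compose the resulting map with the barycentric map $x\mapsto(\chi_i(x)/\sum_j\chi_j(x))_i$, and extend it by the identity on $S$. This map satisfies $\|r(x)-x\|\le Cd_S(x)$, and hence is continuous at points of $S$ as well. $\square$

The retraction cannot in general be made Lipschitz (Example 5.1). The next lemma replaces it by a uniformly smooth map that goes most of the way to $S$.

**Lemma 2.5.** *Let $S$ be a global or local linear retract. There are $0<\epsilon_1\le\infty$, with $\epsilon_1=\infty$ in the global case, and a map $b:R^n\setminus S\to R^n$ of order $1$ such that*
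$$d_S(x+b(x))\le\tfrac14d_S(x)\quad\text{whenever }0<d_S(x)<\epsilon_1 .$$

*Proof.* Let $r:\{d_S<\epsilon\}\to S$ be continuous with $\|r(x)-x\|\le\kappa d_S(x)$, where $\kappa\ge1$. Put
$$A:=5(1+\kappa)^M,\qquad\eta:=\tfrac18(2+\kappa)^{-M},\qquad\eta':=\eta/(1+\kappa).$$

For $s\in S$ and $0<\ell<\epsilon/A$, consider the function $x\mapsto d_S(s+\ell x)/\ell$ on $\overline B(0,(1+\kappa)A+1)$. These functions are $1$-Lipschitz and vanish at $0$. By the Arzelà–Ascoli theorem, finitely many of them form an $\eta'$-net for the family in the uniform norm. For each pair $(s',\ell')$ in this net, choose a polynomial map $P$ within $\eta'$ of
$$x\mapsto(r(s'+\ell'x)-s')/\ell'$$
on $\overline B(0,A)$.

Given any $(s,\ell)$, take the polynomial $P$ of a member of the net within $\eta'$ of it, and put $Q(x):=s+\ell P((x-s)/\ell)$. Comparing the two rescaled distance functions gives
$$d_S(Q(x))\le\eta\ell,\qquad\|Q(x)-x\|\le\kappa d_S(x)+\eta\ell\qquad\forall x\in\overline B(s,A\ell).\tag{2.1}$$

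Apply (F1) to $S$, with nearest points $s_i$ as before. Let $Q_i$ be the map attached to $(s_i,\ell_i)$ if $\ell_i<\epsilon/A$, and the identity otherwise. Define
$$T_0(x):=x,\qquad T_i(x):=T_{i-1}(x)+\chi_i(x)\big[Q_i(T_{i-1}(x))-T_{i-1}(x)\big].$$
Near any $x\notin S$ at most $M$ steps have an effect, so $T:=\lim T_i$ is smooth outside $S$.

Fix $x\notin S$, and put $d:=d_S(x)$ and $e_i:=\|T_i(x)-x\|+3d$. Suppose that $x\in B_i$ and $e_{i-1}\le3(1+\kappa)^Md$. Then
$$\|T_{i-1}(x)-s_i\|\le e_{i-1}\le A\ell_i .$$
Thus by (2.1), step $i$ moves the point by at most
$$\kappa d_S(T_{i-1}(x))+2\eta d\le\kappa e_{i-1}.\tag{2.2}$$
Since $e_0=3d$ and there are at most $M$ such steps, induction gives $e_i\le3(1+\kappa)^Md$ for all $i$.

In coordinates centered at $x$ and rescaled by $d$, the map $T$ is built in at most $M$ steps from cutoff functions with bounded derivatives and from finitely many polynomials, evaluated on a bounded set. Hence $b:=T-\mathrm{id}$ has order $1$.

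Finally let $d<\epsilon_1:=\epsilon/(2A)$. At some step $\chi_i(x)=1$, and then $d_S(T_i(x))\le2\eta d$ by (2.1). By (2.2), each later effective step changes a distance $\delta$ from $S$ to at most $(1+\kappa)\delta+2\eta d$. Therefore $d_S(T(x))\le2\eta(2+\kappa)^Md=d/4$. $\square$

## 3. Removal of critical points.

Let $u$ be a smooth function on an open set $\Omega\subseteq R^m$; later $e^u$ will be a residual. The function $u(z)+\theta$ has no critical points, but it does not stay close to $u$. Suppose, however, that some motion of $\Omega$ lowers $u$ everywhere. Composition with a diffeomorphism does not change critical values. We can therefore let the critical values rise steadily with $\theta$, while the motion keeps the function itself within a bounded distance of $u$.

**Definition 3.1.** *A smooth vector field $V$ on $\Omega$ is* admissible *for $u$ if its flow $\Phi_t$ is complete on $\Omega$ and*
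$$\|V\|\le Ce^u,\qquad|u\circ\Phi_t-u|\le C\quad\forall|t|\le1 .$$
*An* admissible map *is a composition $\Psi=\Phi^1_1\circ\dots\circ\Phi^k_1$ of time-one maps of admissible fields $V_1,\dots,V_k$.*

Admissibility is unaffected by a bounded change of $u$. It passes from $V$ to $\gamma V$ for any smooth $\gamma:\Omega\to[0,1]$, because the trajectories of $\gamma V$ follow those of $V$ at no greater speed.

**Lemma 3.2.** *Let $v$ be smooth on $\Omega$, and let $\Psi$ be an admissible map for $v$ with fields $V_1,\dots,V_k$. Let $a:R\to[0,\infty)$ be smooth and periodic with $|a'|\le1/2$, and put*
$$w:=(v-a(v))\circ\Psi .$$
*There are smooth functions $U:\Omega\times R\to R$ and $\sigma:R\to[-1,1]$ with the following properties.*

(i) *$U(z,\theta)-v(z)$ is bounded.*

(ii) *$U(z,\theta)=v(z)+\sigma(\theta)$ whenever $a(v(z))=0$ and all $V_i(z)=0$.*

(iii) *For each $c>0$ there is $c'>0$ such that*
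$$|\partial_\theta U(z,\theta)|+e^{v(z)}\|\nabla_zU(z,\theta)\|\ge c'\quad\forall\theta\in R\tag{3.1}$$
*at every $z$ satisfying one of the following conditions:*

- (A) *$w(z)\le v(z)-1$, and either $a(v(z))=0$ or $e^{v(z)}\|\nabla v(z)\|\ge c$;*
- (B) *all $V_i$ vanish near $z$, and $e^{v(z)}\|\nabla v(z)\|\ge c$.*

*Proof.* Put $v_0:=v-a(v)$ and $v_i:=v_{i-1}\circ\Phi^i_1$, so that $v_k=w$. Let $\alpha$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For $0\le\theta\le k+2$ define
$$W(\cdot,\theta):=\begin{cases}v-\alpha(\theta)a(v)&\text{if }0\le\theta\le1,\\ v_{i-1}\circ\Phi^i_{\alpha(\theta-i)}&\text{if }i\le\theta\le i+1,\ 1\le i\le k,\\ w+\alpha(\theta-k-1)(v-w)&\text{if }k+1\le\theta\le k+2,\end{cases}$$
and, with $\nu:=1/(k+2)$,
$$\sigma(\theta):=\nu\theta-\alpha(\theta-k-1).$$
Both extend smoothly to all $\theta$ with period $k+2$. Put $U:=W+\sigma$. Properties (i) and (ii) are immediate.

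For (iii) it suffices to find a constant $K$ such that
$$\partial_\theta U+Ke^v\|\nabla_zU\|\ge\nu\tag{3.2}$$
at the points in question. We check each interval, omitting the argument of $\alpha$.

On $[0,1]$,
$$\partial_\theta U=\nu-\alpha'a(v),\qquad\nabla_zU=(1-\alpha a'(v))\nabla v .$$
Under (A) or (B), either $a(v)=0$ or $e^v\|\nabla_zU\|\ge c/2$. So (3.2) holds for large $K$.

On $[i,i+1]$ with $1\le i\le k$, the identity $\Phi^i_{t+t'}=\Phi^i_t\circ\Phi^i_{t'}$ gives
$$\partial_\theta U=\nu+\alpha'\langle\nabla_zU,V_i(z)\rangle .$$
Now (3.2) follows from $\|V_i\|\le Ce^v$.

On $[k+1,k+2]$,
$$\partial_\theta U=\nu+\alpha'\cdot(v-w-1).$$
Under (A) this is at least $\nu$. Under (B) we have $w=v-a(v)$ near $z$, so
$$\partial_\theta U\ge\nu-\alpha',\qquad\nabla_zU=(1-(1-\alpha)a'(v))\nabla v .$$
Thus $e^v\|\nabla_zU\|\ge c/2$, and (3.2) again holds for large $K$. $\square$

To obtain Ioffe's condition from (3.1), the period in $\theta$ must be comparable to $e^v$, so it must change from one range of levels to the next. These changes may create new critical points. A second variable removes them, and its own period is changed only at levels where the first variable has already done the work.

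**Theorem 3.3.** *Let $u$ be smooth on $\Omega$ and let $-\infty<\tau\le\infty$. Suppose that some admissible map $\Psi$ satisfies*
$$u\circ\Psi\le u-1\quad\text{on }\{u<\tau\}.$$
*Then there is a smooth function $G:\Omega\times R^2\to(0,\infty)$ such that*
$$G(z,\theta)\asymp e^{u(z)}\ \text{ on }\Omega\times R^2,\qquad\|\nabla G\|\ge c\ \text{ on }\{u<\tau\}\times R^2 .$$
*If in addition $\Omega=R^m\setminus Z$, $u=\log\rho_Z$, and the fields of $\Psi$ have order $1$, then $G$ has order $1$ relative to $Z\times R^2$.*

*Proof.* We use the following operation twice. Let $v$ and $U$ be as in Lemma 3.2. Let $\Lambda>0$, and let $\beta\ge0$ be smooth with compact support and $\sum_j\beta(t-j\Lambda)\equiv1$, the sum being over all integers. Put
$$\Gamma(z,\theta):=\sum_j\beta(v(z)-j\Lambda)\,U(z,e^{-j\Lambda}\theta).\tag{3.3}$$
Then $|\Gamma-v|\le\sup|U-v|$, and $e^{j\Lambda}\asymp e^v$ on the support of the $j$th term. Consequently, if one coefficient in (3.3) equals $1$ near $z$ and (3.1) holds at $z$, then
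$$e^{v(z)}\|\nabla\Gamma(z,\theta)\|\ge c''>0\quad\forall\theta,\tag{3.4}$$
with $c''$ independent of $z$ and $j$.

*Step 1: the constants.* Apply Lemma 3.2 to $u$ and $\Psi$ with $a=0$, and call the resulting function $U_1$. Condition (A), and hence (3.1), holds on $\{u<\tau\}$. Let $C_0:=\sup|U_1-u|$, and fix an integer $N\ge2C_0+1$.

The map $\Psi^N$ is a composition of $kN$ time-one maps. Choose $C_1\ge2C_0$ such that $u$ changes by at most $C_1-2C_0$ when these $kN$ flows are followed in succession, each for a time in $[0,1]$. Put
$$\lambda:=10(C_1+1),\qquad\Lambda:=24\lambda,\qquad\delta(t):=\min_j|t-j\Lambda| .$$

*Step 2: the first variable.* Apply (3.3) to $u$ and $U_1$, with $\beta=1$ on $[-11\lambda,11\lambda]$. Denote the result by $v:\Omega\times R\to R$. From now on regard $u$, $V_i$, and $\Psi$ as defined on $\Omega\times R$, with the flows leaving the last coordinate fixed.

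We have $|v-u|\le C_0\le\lambda$. So $\delta(v)\le9\lambda$ implies $\delta(u)\le10\lambda$, and (3.4) gives
$$e^v\|\nabla v\|\ge c\quad\text{where }\delta(v)\le9\lambda\text{ and }u<\tau .\tag{3.5}$$
The choice of $N$ gives
$$v\circ\Psi^N\le v-1\quad\text{where }u<\tau .\tag{3.6}$$

*Step 3: a second periodic family.* Choose smooth $\Lambda$-periodic functions $\gamma:R\to[0,1]$ and $a:R\to[0,\infty)$, with $|a'|\le1/2$, such that
$$\gamma=0\text{ where }\delta\le5\lambda,\qquad\gamma=1\text{ where }\delta\ge6\lambda,$$
$$a=0\text{ where }\delta\le3\lambda\text{ or }\delta\ge9\lambda,\qquad a=C_1+1\text{ where }4\lambda\le\delta\le8\lambda .$$
The choice of $\lambda$ makes this possible. Let $\Psi'$ be obtained from $\Psi^N$ by replacing each field $V_i$ by $\gamma(v)V_i$. Then $\Psi'$ is admissible for $v$, and $|v\circ\Psi'-v|\le C_1$.

Apply Lemma 3.2 on $\Omega\times R$ to $v$, $\Psi'$, and $a$, and call the resulting functions $U_2$ and $\sigma$. Every point with $u<\tau$ satisfies (A) or (B), as we now check. By (3.5), the second requirement in (A) holds at all such points. There are three cases.

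- If $\delta(v)<5\lambda$, the modified fields vanish nearby, and (B) holds by (3.5).
- If $5\lambda\le\delta(v)\le7\lambda$, then $4\lambda\le\delta(v\circ\Psi')\le8\lambda$. Hence $w\le v+C_1-(C_1+1)=v-1$, and (A) holds.
- If $\delta(v)>7\lambda$, the broken trajectory defining $\Psi^N$ stays in $\{\delta(v)>6\lambda\}$, where the fields were not modified. So $\Psi'=\Psi^N$ at this point, and (A) follows from (3.6) and $a\ge0$.

Thus $U_2$ satisfies (3.1) wherever $u<\tau$. Moreover, by Lemma 3.2(ii),
$$U_2=v+\sigma(\theta)\quad\text{where }\delta(v)<3\lambda .\tag{3.7}$$

*Step 4: the second variable.* Apply (3.3) to $v$ and $U_2$, this time with $\beta=1$ on $[\lambda,23\lambda]$, with $\beta=0$ outside $[-\lambda,25\lambda]$, and with $|\beta'|\le1/\lambda$. Call the result $\Gamma$, and consider a point with $u<\tau$.

If $\delta(v)>\lambda$, then (3.4) applies. If $\delta(v)\le\lambda$, then by (3.7)
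$$\Gamma=v+\sum_j\beta(v-j\Lambda)\,\sigma(e^{-j\Lambda}\theta)$$
near the point. The gradient of $\Gamma$ in the variables of $\Omega\times R$ is therefore $\nabla v$ multiplied by a number that is at least $1-2/\lambda\ge1/2$, and (3.5) applies. In both cases $e^v\|\nabla\Gamma\|$ is bounded away from zero. Since $\Gamma-v$ and $v-u$ are bounded, $G:=e^\Gamma$ has the first two properties.

*Step 5: derivative bounds.* Under the additional hypotheses, $\nabla u$ has order $-1$. By (F2) and the chain rule,
$$\|\partial_\theta^iD_z^l(U_1-u)\|\le C_{il}\,d_Z^{-l}\quad\forall i,l\ge0 .$$
In the $j$th term of (3.3), each derivative in $\theta$ contributes a factor $e^{-j\Lambda}\asymp d_Z^{-1}$. So $v-u$ has order $0$ relative to $Z\times R$. It follows that $\nabla v$ has order $-1$ and the fields $\gamma(v)V_i$ have order $1$. The same argument now shows that $\Gamma-v$ has order $0$. Hence $G=\rho_Z\,e^{\Gamma-u}$ has order $1$. $\square$

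## 4. Necessary and sufficient conditions for a Lipschitz system.

The map $x\mapsto x+b(x)$ of Lemma 2.5 need not be invertible, so Theorem 3.3 does not apply to it. We make it invertible by storing the step $b(x)$ in a second copy of $R^n$.

**Theorem 4.1.** *Let $S\subseteq R^n$ be nonempty and closed. The following statements are equivalent, when all are read globally or all locally.*

(a) *$S$ is linearly contractible.*

(b) *$S$ is a linear retract.*

(c) *For some $p,q\ge0$, the set $S\times\{0\}\times R^q\subseteq R^n\times R^p\times R^q$ is the solution set of a Lipschitz inequality satisfying Ioffe's condition.*

(d) *With $\widehat S:=S\times\{0\}\times R^2\subseteq R^n\times R^n\times R^2$, there is a Lipschitz function $G\asymp d_{\widehat S}$ which satisfies Ioffe's condition, is smooth outside $\widehat S$, and has $G^2\in C^{1,1}$.*

*Proof.* Proposition 2.4 gives (a) $\Leftrightarrow$ (b), and (d) $\Rightarrow$ (c) is trivial.

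(c) $\Rightarrow$ (b): Let $F$ be the constraint function. Apply the map of Proposition 2.2 to $(x,0,0)$ and project the result onto $R^n$. Since $F(x,0,0)_+\le Cd_S(x)$, this gives (b).

(b) $\Rightarrow$ (d): Let $Z:=S\times\{0\}\subseteq R^{2n}$, and put
$$E(x,y):=d_S(x)+\|y\|\asymp d_Z(x,y).$$
Take $b$ and $\epsilon_1$ from Lemma 2.5, with $\|b\|\le Ld_S$. For $x\notin S$ put $\chi(x,y):=\zeta(\|y\|^2/\rho_S(x)^2)$. Here $\zeta:R\to[0,1]$ is smooth with compact support, and equals $1$ on an interval so large that $\chi=1$ when $\|y\|\le(1+L)d_S(x)$. Put $\eta:=1/(12+8L)$ and consider
$$X_1=X_4:=(0,(\log\eta)\,y),\qquad X_2:=(0,\chi(x,y)b(x)),\qquad X_3:=(y,0),$$
with $X_2=0$ for $x\in S$. On the support of $X_2$ we have $d_S(x)\asymp d_Z(x,y)$. So all four fields are smooth outside $Z$ and have order $1$ relative to $Z$. By (F2) they are admissible for $u:=\log\rho_Z$.

Let $\Psi_0$ be the map obtained by following $X_1,X_2,X_3,X_4$ in this order, each for unit time. The first two flows send $(x,y)$ to a point $(x,y')$ with $\|y'\|\le\eta\|y\|+Ld_S(x)$, and
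$$\Psi_0(x,y)=(x+y',\eta y').$$
If $\eta\|y\|\le d_S(x)$, then $\chi=1$ along the second trajectory. In this case $y'=\eta y+b(x)$ and
$$d_S(x+y')\le\tfrac14d_S(x)+\eta\|y\| .$$
If $\eta\|y\|>d_S(x)$, then $d_S(x+y')\le(2+L)\eta\|y\|$. In either case, when $E<\epsilon_1$,
$$E\circ\Psi_0\le\big(\tfrac14+(3+2L)\eta\big)E=\tfrac12E .$$

Since $u-\log E$ is bounded, some power $\Psi$ of $\Psi_0$ satisfies $u\circ\Psi\le u-1$ on a set $\{u<\tau\}$, with $\tau=\infty$ in the global case. Take $G$ from Theorem 3.3 and extend it by zero on $\widehat S$. Then $G\asymp d_{\widehat S}$, and $G$ satisfies Ioffe's condition. Because $G$ has order $1$, it is Lipschitz, and $G^2\in C^{1,1}$ by (F3). $\square$

We now prescribe the residual as well as the solution set. A *lifting* of $f$ is a function $F:R^n\times R^p\times R^q\to[0,\infty)$ such that
$$F(x,0,0)=f(x)_+\quad\forall x,\qquad F^{-1}(0)=S\times\{0\}\times R^q .$$
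An error bound for a lifting restricts to an error bound for $f$ with the same constants.

**Theorem 4.2.** *Let $f:R^n\to R$ be Lipschitz with $S\ne\emptyset$. The following statements are equivalent, when all are read globally or all locally.*

(a) *$f$ has a continuous error bound.*

(b) *$f$ has an error bound and $S$ is linearly contractible.*

(c) *$f$ has a Lipschitz lifting which satisfies Ioffe's condition.*

*When they hold, the lifting $F$ can be chosen with $p=n+1$ and $q=2$, and so that $F^2\in C^{1,1}$ if $f_+^2\in C^{1,1}$.*

*Proof.* Since $f_+\le Cd_S$, statement (a) says that $f$ has an error bound and $S$ is a linear retract. So (a) $\Leftrightarrow$ (b) by Proposition 2.4. Proposition 2.2, followed by projection onto $R^n$, gives (c) $\Rightarrow$ (a).

(b) $\Rightarrow$ (c): Take $G(x,y,\theta)$ from Theorem 4.1(d). In the local case, compose it with a smooth nondecreasing function which is the identity on $[0,1]$ and constant on $[2,\infty)$. This preserves the zero set, Lipschitz continuity, the local Ioffe condition, and the property $G^2\in C^{1,1}$. By (1.1), $f_+\ge\min\{d_S/\mu,\epsilon\}$. Thus in either case, after multiplying $G$ by a small constant, we have
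$$G(x,0,0)\le\tfrac12f(x)_+ .$$
The function
$$h(x):=\big(f(x)_+^2-G(x,0,0)^2\big)^{1/2}$$
vanishes exactly on $S$. It is Lipschitz, because $(s,t)\mapsto(s^2-t^2)^{1/2}$ is Lipschitz on $\{0\le t\le s/2\}$.

Let $\phi:R\to R$ be smooth with compact support, $\phi(0)=1$, and $|\phi'|\le1/2$. For a new variable $t\in R$, put
$$H(x,t):=t+h(x)\,\phi\big(t/h(x)\big),$$
with $H(x,t):=t$ for $x\in S$. Then $H$ is Lipschitz, say of rank $L$, and the $t$-component of each Clarke subgradient of $H$ is at least $1/2$. Define
$$F:=(G^2+H^2)^{1/2}.$$
This is a Lipschitz function. It equals $f(x)_+$ when $y$, $t$, and $\theta$ are zero. It vanishes exactly when $x\in S$, $y=0$, and $t=0$. So it is a lifting with $p=n+1$ and $q=2$.

Consider a point where $F>0$ and, in the local case, $F$ is sufficiently small. There $\|\nabla G\|\ge c$ unless $G=0$. Let $\xi\in\partial F$. By the chain rule [5, Theorem 2.3.9], with the $t$-component written last,
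$$F\xi=(G\nabla G+H\xi',\,H\xi''),\qquad\|\xi'\|\le L,\quad\xi''\ge\tfrac12,$$
where $G\nabla G$ means $0$ if $G=0$. It follows that
$$|H|\le2F\|\xi\|,\qquad cG\le(1+2L)F\|\xi\| .$$
Since $F\le G+|H|$, we obtain $\|\xi\|\ge(2+(1+2L)/c)^{-1}$. This is Ioffe's condition.

Finally suppose that $f_+^2\in C^{1,1}$. Then $h^2\in C^{1,1}$, so outside $S$ the gradient $\nabla h=\nabla(h^2)/(2h)$ has local Lipschitz constant at most $C/h$. Where $t/h(x)$ lies in the support of $\phi$, the same bound holds for $\nabla H$, and $|H|\le Ch$. Near every other point outside $S\times\{0\}$ we have $H=t$. So $2H\nabla H$ is locally Lipschitz outside $S\times\{0\}$ with a uniform constant. By (F3), $H^2\in C^{1,1}$, and hence $F^2\in C^{1,1}$. $\square$

*Remark 4.1.* In [20, Example 3.1] the solution set is $\{-1,1\}$, which is not a retract of $R$. So no other Lipschitz residual, and no choice of auxiliary variables, makes the global Clarke test succeed. Theorem 4.2 says that obstructions of this topological kind, measured at every scale, are the only ones.

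*Remark 4.2.* Linear contractibility is preserved by any bi-Lipschitz bijection between closed sets, even one that does not extend to the ambient spaces. The same is therefore true of statements (c) and (d) of Theorem 4.1.

The next example shows that auxiliary variables cannot be omitted from these theorems.

*Example 4.1.* Fox and Artin [10, Example 1.1] constructed an arc $S\subseteq R^3$ whose complement is not simply connected. It consists of copies of one polygonal tangle accumulating at the two endpoints. Arrange the copies in a double cone with sizes in geometric progression. Then $S$ is self-similar near each endpoint and locally polygonal elsewhere. It is thus a bi-Lipschitz image of an interval and is globally linearly contractible.

Suppose that Theorem 4.1(c) held globally with $p=0$, for a function $F$. The flow in the proof of Proposition 2.2 exists for all negative times, and $F$ increases along it at a uniform rate. Since $F(x,\theta)\le Cd_S(x)$, the flow carries any loop in $(R^3\setminus S)\times R^q$ into the region where $x$ lies outside a large ball containing $S$. The loop is contractible there, which is a contradiction. So $p=0$ is impossible for every $q$.

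We do not know whether one can always take $q=0$ when $p$ is large.

## 5. Error bounds and the Polyak–Łojasiewicz inequality.

In this section all properties are global. Call $g$ a *PŁ function* if $g\in C^{1,1}$, $\min g=0$, and $\|\nabla g\|^2\ge cg$ everywhere.

**Theorem 5.1.** (i) *Let $S\subseteq R^n$ be nonempty and closed. Then $S\times\{0\}\times R^q$ is the set of minimizers of a PŁ function on $R^n\times R^p\times R^q$, for some $p$ and $q$, if and only if $S$ is linearly contractible. One can take $p=n$ and $q=2$, with the function smooth outside its set of minimizers.*

(ii) *Let $g\in C^{1,1}(R^n)$ have minimum value $0$, attained exactly on $S$. Then $g$ has a lifting which is a PŁ function if and only if $S$ is linearly contractible and $g\ge c\,d_S^2$ for some $c>0$. One can take $p=n+1$ and $q=2$.*

*Proof.* If $g\ge0$ has an $L$-Lipschitz gradient, then $\|\nabla g\|^2\le2Lg$, so $\sqrt g$ is Lipschitz. Moreover, $g$ satisfies the PŁ inequality if and only if $\sqrt g$ satisfies Ioffe's condition. Thus (i) follows from Theorem 4.1. Statement (ii) follows from Theorem 4.2 applied to $f=\sqrt g$, for which (1.1) is the stated quadratic growth. $\square$

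By (ii), a $C^{1,1}$ function with quadratic growth and a linearly contractible set of minimizers is a slice of a PŁ function, however many other local minima it has. The construction uses knowledge of $S$, so it does not provide a method for minimizing $g$.

The theorem also gives a converse to the linear convergence of the gradient method.

**Corollary 5.2.** *Let $S\subseteq R^n$ be nonempty and closed. Suppose that a continuous map $T:R^n\to R^n$ and a number $\alpha<1$ satisfy*
$$d_S(T(x))\le\alpha\,d_S(x),\qquad\|T(x)-x\|\le Cd_S(x)\qquad\forall x .$$
*Then $S\times\{0\}\times R^2$ is the set of minimizers of a PŁ function on $R^{2n+2}$.*

*Proof.* The iterates of $T$ converge locally uniformly to a continuous map $r:R^n\to S$ with $\|r(x)-x\|\le C(1-\alpha)^{-1}d_S(x)$. Apply Proposition 2.4 and Theorem 5.1(i). $\square$

*Example 5.1.* The von Koch arc $K\subseteq R^2$ has a parametrization $\gamma:[0,1]\to K$ with
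$$\|\gamma(t)-\gamma(t')\|\asymp|t-t'|^{\log3/\log4}.$$
Each ball of $K$ lies in a subarc whose diameter is at most a fixed multiple of the radius, so $K$ is linearly contractible. Hence some PŁ function on $R^6$ has $K\times\{0\}\times R^2$ as its set of minimizers.

This set has Hausdorff dimension $2+\log4/\log3$. It is not a Lipschitz retract of $R^6$, because $K$ contains no nonconstant rectifiable curve. In particular, the limit point of the gradient flow of a PŁ function need not depend on the initial point in a Lipschitz way. By [19], such a set of minimizers is impossible for $C^2$ functions.

## 6. Necessary and sufficient conditions for a continuous system.

If the constraint function need not be Lipschitz up to the solution set, then (1.2) is the Kurdyka–Łojasiewicz inequality written for the desingularized function. For compact sets only a topological condition then remains.

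**Theorem 6.1.** *Let $S\subseteq R^n$ be nonempty and compact. The following statements are equivalent.*

(a) *$S$ is a retract of $R^n$ (respectively, of a neighborhood of $S$).*

(b) *For some $p,q\ge0$, the set $S\times\{0\}\times R^q$ is the solution set of a continuous inequality on $R^n\times R^p\times R^q$ satisfying the global (respectively, local) Ioffe condition.*

*One can take $p=n$ and $q=2$, with the constraint function smooth outside the solution set.*

*Proof.* Proposition 2.2 and projection onto $R^n$ give (b) $\Rightarrow$ (a). Conversely, let $r$ be a retraction. Define $Z$ and $E$ as in the proof of Theorem 4.1, and put $\Omega:=R^{2n}\setminus Z$,
$$K(t):=\{E\le t\},\qquad\omega(t):=t+\max\{\|r(x)-x\|:d_S(x)\le t\}.$$
The number $\omega(t)$ is defined for small $t$, and for all $t$ in the global case. By compactness, $\omega(t)\to0$ as $t\to0$.

*Step 1: one scale.* Let $0<t'<t$ and $\omega:=\omega(t)$. We claim that there are four smooth vector fields, of norm at most $6\omega$ and with compact support in $\{0<E<6\omega\}$, whose time-one maps compose to a map sending $K(t)$ into $K(t')$.

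Put $\eta:=t'/4$. Choose a smooth map $b$ which vanishes near $S$, satisfies $\|b\|\le\omega$, and is within $\eta$ of $r-\mathrm{id}$ on $\{d_S\le t\}$. Let $\zeta:R^n\to[0,1]$ be smooth, zero near $0$, and equal to $1$ for $\|y\|\ge\eta$. Take
$$X_1=X_4:=\big(0,-2\omega\zeta(y)y/\|y\|\big),\qquad X_2:=(0,b(x)),\qquad X_3:=(\zeta(y)y,0).$$
Start at $(x,y)\in K(t)$ and follow these fields in turn. After the first flow, the second coordinate has norm at most $\eta$. After the second, it has norm at most $2\omega$ and is within $2\eta$ of $r(x)-x$. After the third, the first coordinate is within $3\eta$ of $r(x)$. After the fourth, $E\le4\eta=t'$.

Along the way $E\le5\omega$. Multiplying the fields by a cutoff function equal to $1$ on $K(5\omega)$ and supported in $\{E<6\omega\}$ proves the claim.

*Step 2: all small scales.* Choose inductively $t_0>t_1>\cdots$, together with the fields of Step 1 for $(t,t')=(t_j,t_{j+1})$, $j\ge1$. We require that
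$$6\omega(t_j)<\min\{t_{j-1},e^{-j}\},$$
and we take $t_{j+2}$ so small that the fields of stage $j$ are supported in $\{t_{j+2}<E<t_{j-1}\}$. The map of stage $j$ sends $K(t_j)$ into $K(t_{j+1})$, and it sends every $K(t_i)$ into itself.

Stages whose indices are congruent modulo $3$ are supported in disjoint shells. Adding corresponding fields within each residue class gives twelve complete smooth fields on $\Omega$. Composing their time-one maps class by class, we obtain a map $\Psi$ such that
$$\Psi(K(t_j)\setminus Z)\subseteq K(t_{j+1})\quad\forall j\ge1 .$$

Let $B$ be a closed ball centered at the origin with $K(t_0)$ in its interior. Choose a smooth function $u$ on $\Omega$ with
$$|u+j|\le2\ \text{ on }K(t_j)\setminus K(t_{j+1})\quad(j\ge0),\qquad u(z)=\log\|z\|\ \text{ outside }B .$$
The twelve fields are admissible for $u$. For every $N\ge5$,
$$u\circ\Psi^N\le u-1\ \text{ on }K(t_1)\setminus Z,\qquad u\circ\Psi^N\le u+4\ \text{ on }\Omega .\tag{6.1}$$
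Since $u$ is bounded below outside $K(t_1)$, Theorem 3.3 applies with some finite $\tau$. The resulting function $G\asymp e^u$ extends continuously by zero to $Z\times R^2$. This proves the local statement.

*Step 3: the global case.* Step 1 gives an admissible map $\Psi_*$, generated by fields with compact support in $\Omega$, which sends $2B$ into $K(t_1)$. It is the identity on some $K(t_J)$ with $J\ge1$, and $|u\circ\Psi_*-u|\le C_*$ for some $C_*$.

Let $\Theta$ be the time-one map of the admissible field $-(C_*+5)\gamma(z)z$, where $\gamma$ is smooth with values in $[0,1]$, vanishes on $B$, and equals $1$ outside $2B$. For large $N$, the map $\Psi^N\circ\Psi_*\circ\Theta$ lowers $u$ by at least $1$ at every $z\in\Omega$:

- If $z\in K(t_J)$, this follows from the first inequality in (6.1).
- If $\Theta(z)\notin2B$, then $u(\Theta(z))=u(z)-C_*-5$, and it follows from the second inequality in (6.1).
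- At the remaining points $u$ is bounded below and $\Psi_*(\Theta(z))\in K(t_1)$. The final value of $u$ is then at most $1-N$.

Thus Theorem 3.3 applies with $\tau=\infty$. $\square$

*Remark 6.1.* The necessary condition of [4] depends on how the zero set is embedded. Theorem 6.1 shows that for compact sets, once auxiliary variables are allowed, only the topological type of $S$ matters.

*Remark 6.2.* With auxiliary variables allowed, the local subgradient test reaches three strictly nested classes of compact sets.

- With Clarke subgradients of Lipschitz functions, it reaches the locally linearly contractible sets.
- With Clarke subgradients of continuous functions that are locally Lipschitz outside the solution set, it reaches the neighborhood retracts.
- With proximal subgradients, as permitted by [20, Theorem 3.1], it reaches all nonempty compact sets.

The cusp $\{(t,\pm t^2):0\le t\le1\}$ is an arc, so it belongs to the second class. It does not belong to the first, since any path in it between $(t,t^2)$ and $(t,-t^2)$ passes through the origin. The Cantor set belongs only to the third.
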